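\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Value Iteration for Full ARMAX Models: Which Schedules and Inputs Work for Every Noise Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Fu's value iteration for moving-average models, the residual at lag $i$ comes from the predictor computed $i$ iterations earlier. We ask whether this iteration can identify a whole ARMAX model, and whether these particular ages matter. Suppose the input is absent, or follows an autoregression or linear feedback law within the model orders. With exact covariances, we show that the predictor converges geometrically from any initial residuals, for every stable noise polynomial. Under excitation and ergodicity conditions, the iteration started from zero also converges on all sufficiently long data records, with probability 1, and its limit is consistent. We then prove a converse for stable scalar plants in open loop with persistently exciting input. Among schemes with fixed residual ages, the true predictor is a stable equilibrium for every noise model if and only if the ages are proportional to the lags and the input is autoregressive, of order at most the number of input regressors.
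\end{abstract}

\section{Introduction}
An ARMAX model would be a linear regression if its past noise values were known. Pseudo-linear regression (PLR) replaces them with residuals and repeats the fit, a procedure known as {\em bootstrapping} \cite{Ljung,Spliid}. It is simple, but its convergence depends on the unknown noise model \cite{LSG,Stoica,HM}.

Fu \cite{Fu} interprets bootstrapping as policy iteration and proposes a {\em value iteration} (VI), in which the residual at lag $i$ is $i$ iterations old. He proves its convergence for moving-average (MA) models. For ARMAX models he avoids the coupled regression and first removes the ARX part with instrumental variables. Two questions motivate this paper: {\em can VI be run on the coupled regression itself}, and {\em would other ages do equally well}?

The closest earlier construction is the iterated regression of Tsay and Tiao \cite{TT} for ARMA models. It staggers the residuals in the same way, adds one regressor at each step, and gives consistent AR coefficients once the step number reaches the MA order. Here the number of regressors is fixed, and we study the limit of the iteration. Among iterations of fixed size, classical bootstrapping has a local convergence condition on the noise polynomial \cite{Stoica}. Hannan and McDougall \cite{HM} show that Spliid's iteration can fail and prove a global convergence result for a modification of it. The theory of iterative least squares in \cite{DK} rests on a contraction condition. Consistency without such conditions can be had by other means, including instruments \cite{Fu}, autoregressions of growing order \cite{HR,Mu} and nonconvex optimisation \cite{PE}. We show that ordinary regressions of fixed size suffice for the inputs described above, and we determine which ages and inputs make this possible.

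Our contributions are as follows.
\begin{itemize}
\item For multivariable systems with no input, or with an autoregressive or feedback input within the model orders, VI with exact covariances converges globally for every stable noise polynomial. No positive real condition is needed (Theorem~\ref{thm:1}).
\item Under additional excitation and ergodicity conditions, VI converges on sufficiently long finite records, without instruments or stability monitoring (Theorem~\ref{thm:2}).
\item For scalar systems, every schedule of fixed ages that are not proportional to the lags is unstable for some stable noise polynomial (Theorem~\ref{thm:3}).
\item For stable scalar plants in open loop, every persistently exciting input outside our class makes VI unstable for some noise model (Theorem~\ref{thm:4}). This gives an exact classification (Theorem~\ref{thm:5}).
\end{itemize}

\section{Problem Statements}

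\subsection{System Model}
Let $z$ denote the delay operator (written $z^{-1}$ in \cite{Fu}). We use $t$ for time and $k$ for the iteration number. The system is
\begin{align}
a(z)y_t=b(z)u_t+c(z)w_t, \label{eq:sys}
\end{align}
where $a=I+\sum_{i=1}^na_iz^i$, $b=\sum_{i=1}^mb_iz^i$, $c=I+\sum_{i=1}^pc_iz^i$ and $p\ge1$. The real vector processes $y,u,w$ have zero mean and are jointly wide-sense stationary.

Spans and orthogonality of random vectors refer to their entries. We write $\|\xi\|^2=\E|\xi|^2$, and $\Pi_S$ for the orthogonal projection onto $S$. Let $H_t$ be the closed span of $y_j,u_j,w_j$, $j<t$. We assume throughout that $w_t\perp H_t$, that $\Sigma=\E[w_tw_t^T]>0$, and that $c$ is {\em stable}, i.e., $\det c(\zeta)\ne0$ for $|\zeta|\le1$. Let $\rho<1$ be the largest value of $1/|\zeta|$ over the zeros of $\det c$, with $\rho=0$ if there are none. The letter $C$ denotes constants.

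Define
\begin{align*}
\psi_t&=\col(-y_{t-1},\ldots,-y_{t-n},u_{t-1},\ldots,u_{t-m}),\\
\varphi_t&=\col(\psi_t,w_{t-1},\ldots,w_{t-p}),\qquad R=\E[\varphi_t\varphi_t^T],\\
\tilde\theta^\star&=[a_1\ldots a_n\ b_1\ldots b_m],\qquad
\theta^\star=[\tilde\theta^\star\ c_1\ldots c_p].
\end{align*}
Then $y_t=\theta^\star\varphi_t+w_t$, and $v_t=c(z)w_t$ equals $y_t-\tilde\theta^\star\psi_t$.

Our convergence results use the following input condition.

\medskip\noindent{\bf Condition (A).} For some matrices $K_0,K_1$,
\begin{align}
u_t=K_0y_t+K_1\psi_t+\eta_t,\quad \eta_t\perp H_t,\quad \eta_t\perp w_t. \label{eq:A}
\end{align}
The matrices $K_0,K_1$ need not be known. For ARMA models $u$ is absent, and all conditions on $u$ and $\eta$ are void.

A scalar system is {\em open loop} if $a$ is stable and $u$ is uncorrelated with $w$ at all lags. Put $U_t=\col(u_{t-1},\ldots,u_{t-m})$ and $\Gamma=\E[U_tU_t^T]$. The input is {\em persistently exciting} if $\Gamma>0$. It is {\em AR($m$)} if $u_t-\Pi_{\spn U_t}u_t$ is orthogonal to all $u_j$, $j<t$. An open-loop AR($m$) input satisfies (A).

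\begin{lem}\label{lem:1}
Let $\xi_t=\col(y_t,u_t)$.
\begin{enumerate}
\item If (A) holds with $\E[\eta_t\eta_t^T]>0$, there is $\kappa>0$ such that every absolutely summable filter $f=\sum_{j\ge0}f_jz^j$ satisfies
\begin{align}
\|f(z)\xi_t\|^2\ge\kappa\sum\nolimits_j|f_j|^2. \label{eq:coer}
\end{align}
\item For a scalar system with $c_p\ne0$, we have $R>0$ in each of these cases: (i) (A) holds with $\E\eta_t^2>0$, and $a,b,c$ have no common factor; (ii) the system is open loop, $\Gamma>0$, and $a,c$ are coprime.
\end{enumerate}
\end{lem}

The proof is in Appendix A.

\subsection{Bootstrapping with Past Policies}
For a parameter $\theta$ with polynomials $\hat a,\hat b,\hat c$, let $e_t(\theta)=\hat c^{-1}(\hat ay_t-\hat bu_t)$. Let $\varphi_t(\theta)$ be $\varphi_t$ with $w$ replaced by $e(\theta)$. The PLR equation is $\E[e_t(\theta)\varphi_t(\theta)^T]=0$. Policy iteration attempts to solve it by regressing $y_t$ on $\varphi_t(\theta^{(k-1)})$.

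We instead store and reuse the regression residuals. A {\em schedule} is a list of positive integers $\tau_1,\ldots,\tau_p$, called {\em ages}. For $k\ge0$, set
\begin{align}
\varphi_t^{(k)}&=\col\big(\psi_t,e_{t-1}^{(k-\tau_1)},\ldots,e_{t-p}^{(k-\tau_p)}\big),\nonumber\\
\theta^{(k)}&\in\arg\min\nolimits_\theta\|y_t-\theta\varphi_t^{(k)}\|^2,\label{eq:it}\\
e_t^{(k)}&=y_t-\theta^{(k)}\varphi_t^{(k)}.\nonumber
\end{align}
The residual does not depend on the choice of minimiser. The initial residuals $e^{(j)}$, $j<0$, may be any processes that are jointly stationary with $y,u,w$ and satisfy $e_t^{(j)}\in H_{t+1}$. Zero is allowed.

{\em Value iteration} is the schedule $\tau_i=i$. For $n=m=0$ it is the off-line method of \cite{Fu}. The schedule $\tau_i=1$ uses only the latest residuals, as in \cite{DK}. A schedule $\tau_i=i\tau_1$ runs $\tau_1$ separate copies of VI in turn.

Put $\delta^{(k)}=e^{(k)}-w$. From $y_t=\theta^\star\varphi_t+w_t$ we get
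\begin{align}
\delta_t^{(k)}=-\sum_{i=1}^pc_i\delta_{t-i}^{(k-\tau_i)}-(\theta^{(k)}-\theta^\star)\varphi_t^{(k)}. \label{eq:err}
\end{align}
Both $e_t^{(k)}$ and $w_t$ are orthogonal to $\varphi_t^{(k)}$, so
\begin{align}
\delta_t^{(k)}=-\big(I-\Pi_{\spn\varphi_t^{(k)}}\big)\sum_{i=1}^pc_i\delta_{t-i}^{(k-\tau_i)}. \label{eq:err2}
\end{align}
With $d=\max_i\tau_i$, this is a dynamical system whose state $(\delta_0^{(k-1)},\ldots,\delta_0^{(k-d)})$ has entries in $H_0$. The zero state corresponds to the true predictor. We call the iteration {\em stable} if this equilibrium is Lyapunov stable in the mean-square norm, and {\em unstable} otherwise.

The problem is to find the schedules and inputs for which the iteration is stable for every noise model $(p,c,\Sigma)$, and to decide whether it then converges globally.

\section{System Identification by Value Iteration}

\subsection{Identification with Exact Covariances}
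The key fact is that the ARX and MA parts of the regression decouple by themselves after $p$ steps. We prove it for a general chain of subspaces, because this form is needed for finite records.

\begin{lem}\label{lem:2}
Assume (A). Let $S_0,S_1,\ldots$ be a finite or infinite sequence of finite-dimensional subspaces. Put $\varepsilon_k=y_k-\Pi_{S_k}y_k$ and $\delta_k=\varepsilon_k-w_k$. Suppose that
\begin{itemize}
\item[(S1)] $S_k\subset H_k$, and $S_k$ contains $\psi_k$ and all $\varepsilon_j$ with $\max(0,k-p)\le j<k$;
\item[(S2)] $S_{k+1}\subset S_k+\spn(y_k,u_k)$.
\end{itemize}
Let $\rho<\lambda<1$. Then $\|\delta_j\|\le\|v_0\|$ for all $j$. Moreover, for $k\ge p$ there are matrices $c_i^{(k)}$ such that
\begin{align}
\varepsilon_k&=v_k-\sum\nolimits_{i=1}^pc_i^{(k)}\varepsilon_{k-i},\label{eq:dec}\\
\|\delta_k\|&\le C\lambda^k\max_{0\le j<p}\|\delta_j\|,\label{eq:rate}\\
|c_i^{(k)}-c_i|&\le C\max_{k-p\le j<k}\|\delta_j\|^2.\label{eq:quad}
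\end{align}
Here $C$ depends only on $c,\Sigma,\lambda$.
\end{lem}

\begin{IEEEproof}
Since $y_j-w_j\in H_j$, we have $\delta_j\in H_j$ and $\delta_j\perp w_j$. Since $\psi_j\in S_j$, we have $\varepsilon_j=v_j-\Pi_{S_j}v_j$. Hence $\|\delta_j\|\le\|\varepsilon_j\|\le\|v_0\|$. By (A), (S1) and (S2),
\begin{align}
S_{j+1}\subset S_j\oplus\spn\varepsilon_j\oplus\spn\eta_j, \label{eq:sum}
\end{align}
and this sum is orthogonal.

Fix $k\ge p$ and put $E_k=\spn(\varepsilon_{k-p},\ldots,\varepsilon_{k-1})\subset S_k$. Let $\chi\in S_k$ be orthogonal to $E_k$. We claim that
\begin{align*}
\chi\in S_j+\spn(\eta_j,\ldots,\eta_{k-1}),\qquad k-p\le j\le k.
\end{align*}
This is trivial for $j=k$. Suppose it holds for $j+1$, and write $\chi=\chi'+\chi''$ with $\chi'\in S_{j+1}$ and $\chi''\in\spn(\eta_{j+1},\ldots,\eta_{k-1})$. Both $\chi$ and $\chi''$ are orthogonal to $\varepsilon_j$, the latter because $\varepsilon_j\in H_{j+1}$. Thus $\chi'\perp\varepsilon_j$, and (\ref{eq:sum}) gives $\chi'\in S_j\oplus\spn\eta_j$. This proves the claim.

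Now $v_k\perp H_{k-p}$, so $v_k\perp S_{k-p}$. Also $\eta_j\perp w_l$ for all $j,l$: use (A) if $l\le j$, and $\eta_j\in H_l$ if $l>j$. The claim with $j=k-p$ therefore gives $\chi\perp v_k$. Hence $\Pi_{S_k}v_k=\Pi_{E_k}v_k$, which is (\ref{eq:dec}).

Next, all the $\varepsilon_k$ are mutually orthogonal. Indeed, (S1) gives $\varepsilon_k\perp\varepsilon_j$ when $0<k-j\le p$. When $k-j>p$ we have $v_k\perp\varepsilon_j$, so (\ref{eq:dec}) and induction on $k$ apply.

Define $\hat w_j=\varepsilon_j$ for $0\le j<p$, and $\hat w_k=v_k-\sum_{i=1}^pc_i\hat w_{k-i}$ for $k\ge p$. By (\ref{eq:dec}) and induction, $\hat w_k-\varepsilon_k\in\spn(\varepsilon_0,\ldots,\varepsilon_{k-1})$. Orthogonality gives $\|\varepsilon_k\|^2\le\|\hat w_k\|^2$. Both $\delta_k$ and $\hat w_k-w_k$ lie in $H_k$, so subtracting $\tr\Sigma$ gives $\|\delta_k\|\le\|\hat w_k-w_k\|$. The sequence $\hat w_k-w_k$ solves the homogeneous recursion with polynomial $c$ and initial values $\delta_0,\ldots,\delta_{p-1}$. This proves (\ref{eq:rate}).

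Finally, orthogonality gives $c_i^{(k)}\E[\varepsilon_{k-i}\varepsilon_{k-i}^T]=\E[v_k\varepsilon_{k-i}^T]$. The matrix $\E[w_l\varepsilon_j^T]$ equals $0$ for $l>j$, $\Sigma$ for $l=j$, and $-\E[\delta_l\delta_j^T]$ for $0\le l<j$. Since $\E[\varepsilon_j\varepsilon_j^T]=\Sigma+\E[\delta_j\delta_j^T]$, we get
\begin{align*}
(c_i^{(k)}-c_i)\E[\varepsilon_{k-i}\varepsilon_{k-i}^T]=-\sum_{l=i}^pc_l\E[\delta_{k-l}\delta_{k-i}^T].
\end{align*}
The covariance on the left is at least $\Sigma$, so (\ref{eq:quad}) follows.
\end{IEEEproof}

\begin{thm}\label{thm:1}
Assume (A) and let $\rho<\lambda<1$. Then VI is stable. For any initial residuals, it has the following properties.
\begin{itemize}
\item (Exact ARX part) For every $k\ge p$, the minimum in (\ref{eq:it}) is attained at a parameter whose ARX block is $\tilde\theta^\star$.
\item (Predictor convergence) $\|e_t^{(k)}-w_t\|\le C\lambda^k$ for $k\ge0$, where $C$ depends only on $c,\Sigma,\lambda$.
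\item (Parameter convergence) If $R>0$, then for all large $k$ the minimiser is unique and $|\theta^{(k)}-\theta^\star|\le C\lambda^{2k}$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
By stationarity, we may examine iteration $k$ at time $t=k$. Take $S_k=\spn\varphi_k^{(k)}$, so that $\varepsilon_k=e_k^{(k)}$. The generators of $S_k$ are $\psi_k$ and $e_{k-i}^{(k-i)}$, $1\le i\le p$, which gives (S1). Each generator of $S_{k+1}$ is, up to sign, a generator of $S_k$ or one of $y_k,u_k,\varepsilon_k$. This gives (S2).

The first two properties now follow from (\ref{eq:dec}) and (\ref{eq:rate}). The covariance of $\varphi_t^{(k)}$ then tends to $R$, so the third follows from (\ref{eq:quad}). By (\ref{eq:err2}), the first $p$ errors are bounded by a constant times the initial errors. Together with (\ref{eq:rate}), this proves stability.
\end{IEEEproof}

For scalar ARMA models with zero initial residuals, steps $0,\ldots,p$ are the regressions of \cite{TT}, and the first property is essentially due to those authors. Recursion (\ref{eq:dec}) has the form of the innovations algorithm \cite[Ch.~5]{BD}, as does the MA iteration of \cite{Fu}. Here it arises although $\tilde\theta^\star$, and hence $v$, is unknown.

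\subsection{Identification from a Finite Record}
We now replace expectations with sample averages.

\begin{algorithm}[ht]
\caption{(Value Iteration for ARMAX Models)}\label{alg:1}
\begin{itemize}
\item {\bf Initialisation:} Take data $y_t,u_t$, $1\le t\le N$. Set all signals to zero for $t\le0$, and set $e^{(j)}=0$ for $j<0$.
\item {\bf Main loop:} For $k=0,1,\ldots$,
\begin{itemize}
\item form $\varphi_t^{(k)}=\col(\psi_t,e_{t-1}^{(k-1)},\ldots,e_{t-p}^{(k-p)})$;
\item let $\theta_N^{(k)}$ minimise $\sum_{t=1}^N|y_t-\theta\varphi_t^{(k)}|^2$;
\item store $e_t^{(k)}=y_t-\theta_N^{(k)}\varphi_t^{(k)}$, $1\le t\le N$.
\end{itemize}
\end{itemize}
\end{algorithm}

The algorithm never inverts an estimated noise polynomial, so intermediate estimates need not be stable. Theorem~\ref{thm:1} does not transfer by continuity alone. Sampling errors act at infinitely many steps, and the early regressions may become singular as $N\to\infty$.

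\begin{thm}\label{thm:2}
Assume (A) with $\E[\eta_t\eta_t^T]>0$, and $R>0$. Suppose that $N^{-1}\sum_{t=1}^N\xi_t\xi_{t-j}^T\to\E[\xi_t\xi_{t-j}^T]$ with probability 1 for each $j$. Let $\rho<\lambda<1$. There are nonrandom $C,k_0$ such that, with probability 1, the following hold for all sufficiently large $N$.
\begin{itemize}
\item For $k\ge k_0$, the estimate $\theta_N^{(k)}$ is unique, and $|\theta_N^{(k)}-\hat\theta_N|\le C\lambda^k$ for some $\hat\theta_N$.
\item The limit $\hat\theta_N$ solves $\sum_{t=1}^Ne_t(\theta)\varphi_t(\theta)^T=0$, with all filters started from zero.
\end{itemize}
Moreover, $\hat\theta_N\to\theta^\star$ with probability 1. Hence $\theta_N^{(k_N)}$ is strongly consistent for every sequence $k_N\to\infty$.
\end{thm}

The proof is in Appendix B. Thus VI computes a consistent solution of the classical PLR equation, whose accuracy is studied in \cite{Stoica2}.

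\section{Other Schedules and Other Inputs}
In this section the system is scalar, $\Sigma=\sigma^2$, and covariances are exact.

\subsection{Two Sources of Instability}
For complex $s$ with $|s|\le1$, define
\begin{align*}
M(s)=\E\big[\varphi_t\,(c(sz)^{-1}\varphi_t)^T\big].
\end{align*}

\begin{lem}\label{lem:3}
Let $R>0$. The iteration (\ref{eq:it}) is unstable in each of the following cases:
\begin{enumerate}
\item $1+\sum_{i=1}^pc_i\zeta^is^{\tau_i}=0$ for some $|\zeta|\le1$ and $|s|<1$;
\item the schedule is VI, and $\det M(s)=0$ for some $|s|<1$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
We use the following result \cite[Theorem~5.1.5]{Henry}. Let $T$ be a continuous map near the origin of a Banach space, with $T(\Delta)=L\Delta+O(\|\Delta\|^2)$. If the bounded linear operator $L$ has spectral radius greater than 1, then the origin is Lyapunov unstable.

Since $R>0$, the map defined by (\ref{eq:err2}) is smooth near zero. With $\Pi=\Pi_{\spn\varphi_0}$, its derivative $L$ is the transition operator of
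\begin{align}
\delta^{(k)}=-(I-\Pi)\sum\nolimits_{i=1}^pc_iz^i\delta^{(k-\tau_i)} \label{eq:lin}
\end{align}
on $H_0^d$. We complexify this space. In both cases $s\ne0$, and we show that $L$ has spectral radius at least $1/|s|$.

1) Let $L_0$ be the operator obtained by deleting $\Pi$ from (\ref{eq:lin}). It commutes with the isometry $z$, and $L^k-L_0^k$ has finite rank. Let $V$ consist of the states with entries in the closed span of $w_j$, $j<0$. For $\Delta\in V$, the sequence $z^l\Delta$ tends weakly to zero. Hence
\begin{align*}
\|L_0^k\Delta\|=\lim_{l\to\infty}\|L^kz^l\Delta\|\le\|L^k\|\,\|\Delta\|.
\end{align*}
Identify $V$ with the Hardy space of $\mathbb C^d$-valued functions on the disc. On it, $L_0$ is multiplication by the companion matrix $A(\zeta)$ of the recursion $x_k=-\sum_ic_i\zeta^ix_{k-\tau_i}$. At the given $\zeta$, this matrix has the eigenvalue $1/s$. Therefore $\|L^k\|\ge\max_{|\zeta'|\le1}\|A(\zeta')^k\|\ge|s|^{-k}$.

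2) Take $\beta\ne0$ with $M(s)\beta=0$, and put $\delta=c(sz)^{-1}\varphi_0^T\beta$. Then $\delta\ne0$ because $R>0$, and $\Pi\delta=0$. Also
\begin{align*}
\sum\nolimits_{i=1}^pc_is^iz^i\delta=\varphi_0^T\beta-\delta.
\end{align*}
So $\delta^{(k)}=s^{-k}\delta$ solves (\ref{eq:lin}), and $1/s$ is an eigenvalue of $L$.
\end{IEEEproof}

\begin{ex}
Consider the counterexample to recursive PLR from \cite{LSG}:
\begin{align*}
(1+0.9z+0.95z^2)y_t=(1+1.5z+0.75z^2)w_t.
\end{align*}
The standard local analysis of policy iteration \cite{Stoica} gives the Jacobian $I-R^{-1}M(1)$ at $\theta^\star$. Here $\varphi_{t+1}$ equals $F\varphi_t$ plus a multiple of $w_t$, so $M(1)=c(F)^{-1}R$. The roots $\alpha$ of $\alpha^2+0.9\alpha+0.95$ are eigenvalues of $F$, and $c(\alpha)\approx-0.084\pm0.713\mathrm{i}$. The Jacobian thus has eigenvalues $1-1/c(\alpha)$ with real part greater than 1. So policy iteration is unstable, even with any positive damping factor.

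The schedule $(1,1)$ is also unstable, by Lemma~\ref{lem:3} with $\zeta=1$ and $s=-1/2.25$. The schedule $(1,2)$ converges globally by Theorem~\ref{thm:1}, with $\rho^2=0.75$.
\end{ex}

\subsection{Necessity of the Value Iteration Schedule}
The test polynomial below is suggested by the classical Schur--Szeg\H{o} composition theorem.

\begin{thm}\label{thm:3}
Suppose $\tau_i\ne i\tau_1$ for some $i$. There is a nonempty open set of stable polynomials $c$ of degree $p$ such that (\ref{eq:it}) is unstable for every scalar system with such a $c$ and with $R>0$.
\end{thm}

\begin{IEEEproof}
Choose $|s_0|=1$ with $s_0^{\tau_i}\ne s_0^{i\tau_1}$, and factorise
\begin{align*}
1+\sum_{j=1}^p\binom pj s_0^{\tau_j}\zeta^j=\prod_{j=1}^p(1+\alpha_j\zeta).
\end{align*}
The mean of the $\alpha_j$ is $s_0^{\tau_1}$, which has modulus 1. If all $|\alpha_j|\le1$, then all $\alpha_j$ equal $s_0^{\tau_1}$. Comparing the coefficients of $\zeta^i$ then contradicts the choice of $s_0$. So the polynomial has a zero $\zeta_0$ with $|\zeta_0|<1$.

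Take $|\zeta_0|<\gamma<1$ and $c=(1+\gamma z)^p$. Then $c$ is stable, and $1+\sum_jc_j\zeta^js_0^{\tau_j}$ vanishes at $\zeta_0/\gamma$, inside the unit disc. A zero remains inside the disc when $s_0$ is moved slightly inwards and $c$ is slightly perturbed. Lemma~\ref{lem:3} now applies.
\end{IEEEproof}

\subsection{Necessity of an Autoregressive Input}

\begin{ex}
Take the open-loop system
\begin{align*}
y_t=b_1u_{t-1}+(1+0.8z)^3w_t,\qquad u_t=0.64u_{t-2}+\eta_t,
\end{align*}
with nonzero white $\eta$, $n=0$ and $m=1$. The matrix $M(s)$ is block diagonal. Its input entry is proportional to $1/c(0.8s)+1/c(-0.8s)$, which vanishes when $1+3(0.64s)^2=0$. This gives $|s|\approx0.90$, so VI is unstable. If we add the regressor $u_{t-2}$, whose true coefficient is zero, then (A) holds and VI converges globally.
\end{ex}

This failure occurs for every persistently exciting input that is not AR($m$). For $h$ analytic near the closed unit disc, define
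\begin{align*}
G(h)=\Gamma^{-1}\E[U_t(h(z)U_t)^T].
\end{align*}
Then $G$ is linear, $G(1)=I$, and $|G(h)|\le C\max_{|\zeta|=1}|h(\zeta)|$.

\begin{lem}\label{lem:4}
Let $m\ge1$ and $\Gamma>0$, and suppose $u$ is not AR($m$). Then there are a real polynomial $g$ with $g(0)=0$ and a complex $s$ with $|s|<1$ such that $\det G(e^{g(s\zeta)})=0$.
\end{lem}

The proof, in Appendix C, adapts the entire-function argument of Gleason, Kahane and \.Zelazko \cite{Gleason,KZ}.

\begin{thm}\label{thm:4}
Fix a scalar open-loop plant $(a,b)$ with $m\ge1$, and a persistently exciting input that is not AR($m$). There are $p$, a stable $c$ of degree $p$, and $\sigma^2>0$ for which $R>0$ and VI is unstable.
\end{thm}

\begin{IEEEproof}
Take $g$ from Lemma~\ref{lem:4}. The Taylor polynomials $c$ of $e^{-g}$ are real, satisfy $c(0)=1$, and converge uniformly on the closed disc. They are therefore stable for large degree. Also, $\det G(1/c(s\zeta))$ converges to $\det G(e^{g(s\zeta)})$ uniformly for $|s|\le1$. The limit equals 1 at $s=0$ and has a zero in $|s|<1$. By Hurwitz's theorem, $\det G(1/c(s\zeta))$ has such a zero for some stable $c$. After a small perturbation, $c$ is also coprime to $a$. Fix this $c$ and let $p$ be its degree. Lemma~\ref{lem:1} gives $R>0$ for every $\sigma$.

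Write $w=\sigma\bar w$, and divide the $y$- and $w$-entries of $\varphi_t$ by $\sigma$. This scaling does not move the zeros of $\det M$. As $\sigma\to\infty$, the scaled regressor converges in mean square to the regressor of the system with $b=0$ and noise $\bar w$. The scaled $M(s)$ thus converges, uniformly on $|s|\le1$, to the matrix $M_\infty(s)$ of that system.

By Lemma~\ref{lem:1}, $M_\infty(0)>0$. Since $u\perp\bar w$, the matrix $M_\infty(s)$ is block diagonal after a permutation, and one block is $\Gamma G(1/c(s\zeta))$. So $\det M_\infty$ is not identically zero and has a zero in $|s|<1$. By Hurwitz's theorem, $\det M$ has a zero in $|s|<1$ for large $\sigma$. Lemma~\ref{lem:3} completes the proof.
\end{IEEEproof}

We can now solve the problem of Section II for open-loop systems.

\begin{thm}\label{thm:5}
Fix a scalar open-loop plant with $m\ge1$, a persistently exciting input, and one schedule for each $p\ge1$. The following are equivalent.
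\begin{enumerate}
\item The iteration is stable for all $p$, all stable $c$ and all $\sigma^2>0$ for which $R>0$.
\item Every schedule has the form $\tau_i=i\tau_1$, and the input is AR($m$).
\end{enumerate}
When they hold and $R>0$, we have $\theta^{(k)}\to\theta^\star$ geometrically from any initial residuals.
\end{thm}

\begin{IEEEproof}
Under 2), Condition (A) holds and the iteration consists of separate copies of VI. Theorem~\ref{thm:1} gives 1) and the last assertion.

Assume 1). The open set in Theorem~\ref{thm:3} contains a polynomial coprime to $a$, for which $R>0$ by Lemma~\ref{lem:1}. Hence every schedule satisfies $\tau_i=i\tau_1$. The iteration is then stable exactly when VI is stable, so Theorem~\ref{thm:4} forces the input to be AR($m$).
\end{IEEEproof}

\section{Model-free State Estimation under Feedback}
Consider a scalar system in stationary operation under the controller
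\begin{align}
k_u(z)u_t=k_y(z)y_t+\eta_t,\qquad k_u(0)=1, \label{eq:ctrl}
\end{align}
where $\deg k_u\le m$, $\deg k_y\le n$, and $\eta$ is white dither of positive variance, uncorrelated with $w$. Suppose the loop is stable, so that (A) holds. With $m=n$, this covers any fixed stabilising LQG controller of order $n$, with dither added to its difference equation. The instruments $u_{t-1},\ldots,u_{t-m}$ of \cite{Fu} are then in general correlated with $v_t$, whereas Algorithm~\ref{alg:1} needs no change.

For $n\ge m,p$, the state of the observable-canonical realisation in \cite{Fu} has entries
\begin{align*}
x_{t,n-j}=\sum_{i=1}^{n-j}(-a_{i+j}y_{t-i}+b_{i+j}u_{t-i}+c_{i+j}w_{t-i})
\end{align*}
for $0\le j<n$, where missing coefficients are zero. Thus $x_t=\Xi(\theta^\star)\varphi_t$, with $\Xi$ linear in $\theta$.

\begin{prop}
Under (\ref{eq:ctrl}) with a stable loop, suppose that $n\ge m,p$, that $c_p\ne0$, and that $a,b,c$ have no common factor. Let $\rho<\lambda<1$. Then VI with exact covariances gives
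\begin{align*}
\|x_t-\Xi(\theta^{(k)})\varphi_t^{(k)}\|=O(\lambda^k).
\end{align*}
If the sample covariances converge with probability 1, the conclusions of Theorem~\ref{thm:2} also hold.
\end{prop}

\begin{IEEEproof}
Lemma~\ref{lem:1} gives $R>0$. By Theorem~\ref{thm:1}, both $|\theta^{(k)}-\theta^\star|$ and $\|\varphi_t^{(k)}-\varphi_t\|$ are $O(\lambda^k)$, which proves the bound. The last assertion is Theorem~\ref{thm:2}.
\end{IEEEproof}

\section{Conclusion}
Value iteration can be applied to the whole ARMAX regression. Under Condition (A), it separates the ARX and MA parts after $p$ steps and converges for every stable noise polynomial. With excitation and ergodicity, convergence persists on long finite records. For stable scalar plants in open loop with persistently exciting input, stability for every noise model forces both the schedule, up to interleaving, and an autoregressive input.

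The converse results concern exact covariances, and Theorem~\ref{thm:4} lets the noise order and variance depend on the input. We have not classified the admissible inputs for one fixed noise order, nor treated controllers that adapt while the data are collected.

\section*{Appendix A: Proof of Lemma~\ref{lem:1}}
\begin{IEEEproof}
1) Equations (\ref{eq:sys}) and (\ref{eq:A}) read $P(z)\xi_t=\col(c(z)w_t,\eta_t)$, where $P$ is a polynomial matrix with $\det P(0)=1$. The process $(w,\eta)$ is white with positive definite covariance. So the right side has spectral density at least $\kappa_0I$ for some $\kappa_0>0$, relative to $d\omega/2\pi$. On the unit circle, $P$ is bounded, and it is invertible outside a finite set. The spectral measure of $\xi$ thus dominates $\kappa I\,d\omega/2\pi$ for some $\kappa>0$. Parseval's identity gives (\ref{eq:coer}).

2) A linear relation among the entries of $\varphi_t$ has the form $\alpha(z)y_t+\beta(z)u_t+\gamma(z)w_t=0$. Here $\alpha,\beta,\gamma$ vanish at 0 and have degrees at most $n,m,p$. In case (i), substituting $w=(ay-bu)/c$ and using (\ref{eq:coer}) gives $\alpha c=-\gamma a$ and $\beta c=\gamma b$. In case (ii), projecting onto the closed span of $w$ gives $\alpha c=-\gamma a$. In both cases $c$ divides $\gamma$. Since $\gamma(0)=0$, $c(0)=1$ and $\deg\gamma\le\deg c$, we get $\gamma=0$, and then $\alpha=0$. Finally $\beta=0$, by $\beta c=\gamma b$ in case (i) and by $\Gamma>0$ in case (ii).
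\end{IEEEproof}

\section*{Appendix B: Proof of Theorem~\ref{thm:2}}
\begin{IEEEproof}
Choose $r>1$ with $\rho r<\lambda$, and $\mu\in(\rho,1/r)$. Fix a sample path on which the sample covariances converge.

{\em Step 1: The iteration on filters.} Let $\mathcal B$ be the Banach space of row-vector power series with norm $\|f\|_r=\sum_jr^j|f_j|$. Matrix filters are treated row by row. Let $\bar\xi$ be the data extended by zero for $t\le0$, and let $J=[I\ 0]$, so that $y=J\xi$. The residuals of Algorithm~\ref{alg:1} are $f_N^{(k)}(z)\bar\xi_t$, where
\begin{align*}
f_N^{(k)}&=J-\theta_N^{(k)}\Phi_N^{(k)},\\
\Phi_N^{(k)}&=\col(\Psi,zf_N^{(k-1)},\ldots,z^pf_N^{(k-p)}),
\end{align*}
and $\Psi$ is the polynomial filter with $\psi=\Psi\xi$. The data enter only through the bilinear form
\begin{align*}
Q_N(f,g)=\frac1N\sum_{t=1}^N(f\bar\xi)_t(g\bar\xi)_t.
\end{align*}
Put $Q(f,g)=\E[(f\xi)_t(g\xi)_t]$. The coefficient matrices $N^{-1}\sum_t\bar\xi_{t-i}\bar\xi_{t-j}^T$ of $Q_N$ converge to those of $Q$ for each $i,j$. They are bounded uniformly in $i,j,N$ by the Cauchy--Schwarz inequality. Since $r>1$, it follows that $Q_N\to Q$ in the norm of bilinear forms on $\mathcal B$.

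{\em Step 2: A contracting ball.} The true filter $f^\star=c^{-1}[a\ \ {-b}]$ has rows in $\mathcal B$. Let $\mathbf f$ denote a $p$-tuple of filters with constant term $J$, and put $\mathbf f^\star=(f^\star,\ldots,f^\star)$. One step of VI with a form $Q'$ produces a parameter $\theta(\mathbf f,Q')$ and a new tuple $T(\mathbf f,Q')$. Since $R>0$, the Gram matrix is invertible near $(\mathbf f^\star,Q)$, and both maps are smooth there. Also $T(\mathbf f^\star,Q)=\mathbf f^\star$.

With $Q'=Q$, this is iteration (\ref{eq:it}). For each fixed $k\ge p$, (\ref{eq:dec}) and (\ref{eq:quad}) show that $\theta^{(k)}-\theta^\star$ is of second order in the initial perturbation. Identity (\ref{eq:err}) also holds for the filters. Differentiating it, we see that the linearised iterates $g^{(k)}$ obey
\begin{align*}
g^{(k)}=-\sum\nolimits_{i=1}^pc_iz^ig^{(k-i)},\qquad k\ge p.
\end{align*}
Hence $g^{(k)}=\sum_{j=0}^{p-1}\gamma_{kj}z^{k-j}g^{(j)}$, with constant matrices satisfying $\limsup_k|\gamma_{kj}|^{1/k}\le\rho$. Multiplication by $z$ has norm $r$. So the derivative of $T(\cdot,Q)$ at $\mathbf f^\star$ has spectral radius at most $\rho r<\lambda$.

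Choose an equivalent norm in which this derivative has norm less than $\lambda$. By smoothness, there is a closed ball $\mathcal U$ about $\mathbf f^\star$ with the following property. For every $Q'$ close enough to $Q$, the map $T(\cdot,Q')$ is a $\lambda$-contraction of $\mathcal U$ into itself, and $\theta(\cdot,Q')$ is Lipschitz on $\mathcal U$, uniformly in $Q'$. For large $N$, let $\mathbf f_N$ be the fixed point of $T(\cdot,Q_N)$. Then
\begin{align*}
\|\mathbf f_N-\mathbf f^\star\|\le\frac{\|T(\mathbf f^\star,Q_N)-\mathbf f^\star\|}{1-\lambda}\to0,
\end{align*}
so $\hat\theta_N=\theta(\mathbf f_N,Q_N)\to\theta^\star$. As $T$ shifts the tuple, all components of $\mathbf f_N$ equal one filter $f$, and $\hat cf=[\hat a\ \ {-\hat b}]$. Thus $f\bar\xi=e(\hat\theta_N)$, and the normal equations are the sample PLR equation.

{\em Step 3: Entering the ball.} It remains to find a nonrandom $k_0$ at which the iteration lies in $\mathcal U$ for all large $N$. Put $\nu=\max(n,m)$, and let $\mathcal S_N^{(k)}$ be the real span of the rows of $\Phi_N^{(k)}$. By induction, its elements have degree at most $\nu+k$ and zero constant term. Inspection of the rows gives two further properties:
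\begin{itemize}
\item[(a)] $\mathcal S_N^{(k)}$ contains the rows of $\Psi$ and of $z^if_N^{(k-i)}$ for $1\le i\le\min(k,p)$;
\item[(b)] if $g\in\mathcal S_N^{(k+1)}$, then $g/z$ minus its constant term lies in $\mathcal S_N^{(k)}$.
\end{itemize}

Fix $k_0\ge p$. The subspaces of a finite-dimensional space form a compact set. So every subsequence of $N$ has a further subsequence along which $\mathcal S_N^{(k)}$ converges to some $\mathcal S^{(k)}$ for all $k\le k_0$. By (\ref{eq:coer}), $Q$ is positive definite on polynomials. Hence $f_N^{(k)}$ converges to $f^{(k)}$, the residual of $J$ after $Q$-orthogonal projection onto $\mathcal S^{(k)}$. Properties (a) and (b) pass to the limit. They imply that the spaces
\begin{align*}
S_k=\{(g\xi)_k:g\in\mathcal S^{(k)}\}
\end{align*}
satisfy (S1) and (S2), with $\varepsilon_k=(f^{(k)}\xi)_k$. This holds even if the regressors lose rank in the limit.

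Lemma~\ref{lem:2} and (\ref{eq:coer}) now give $\sum_j|f_j^{(k)}-f_j^\star|^2\le C\mu^{2k}$. Since $\deg f^{(k)}\le\nu+k$ and $|f_j^\star|\le C\mu^j$,
\begin{align*}
\|f^{(k)}-f^\star\|_r&\le C\mu^k\sum_{j\le\nu+k}r^j+C\sum_{j>\nu+k}(r\mu)^j\\
&\le C'(r\mu)^k.
\end{align*}
The constant $C'$ does not depend on $k_0$, the subsequence or the sample path. As $r\mu<1$, we can choose $k_0$ so that every such limit $(f^{(k_0-1)},\ldots,f^{(k_0-p)})$ lies in the interior of $\mathcal U$. The corresponding sample tuple then lies in $\mathcal U$ for all large $N$, and Step 2 gives the assertions.
\end{IEEEproof}

\section*{Appendix C: Proof of Lemma~\ref{lem:4}}
\begin{IEEEproof}
Suppose no such $g,s$ exist. Rescaling the argument of $g$ shows that $\det G(e^{g(s\zeta)})\ne0$ for every real polynomial $g$ with $g(0)=0$ and every $s\in\mathbb C$.

Fix $l\ge1$. Near the origin of $\mathbb C^2$, define
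\begin{align*}
\Lambda(X,Y)=\log\det G(e^{X\zeta+Y\zeta^l}),\qquad\Lambda(0,0)=0.
\end{align*}
For real $\alpha,\beta$, the function $s\mapsto\det G(e^{\alpha s\zeta+\beta s^l\zeta^l})$ is entire, has no zeros, and has order at most $l$. By Hadamard's factorisation theorem, $\Lambda(\alpha s,\beta s^l)$ is a polynomial in $s$ of degree at most $l$. Its coefficient of $s^{l+1}$ is therefore the zero polynomial in $\alpha,\beta$. The $\alpha\beta$ term of that coefficient gives
\begin{align}
0=\partial_X\partial_Y\Lambda(0,0)=\tr\big[G(\zeta^{l+1})-G(\zeta)G(\zeta^l)\big]. \label{eq:tr}
\end{align}

Let $\Gamma_l=\E[U_tU_{t-l}^T]$, so that $G(\zeta^l)=\Gamma^{-1}\Gamma_l$. Put $\eta_t=u_t-\Pi_{\spn U_t}u_t$, and let $\iota$ be the first coordinate vector. Then $U_{t+1}=\Gamma_1\Gamma^{-1}U_t+\iota\eta_t$, which gives
\begin{align*}
G(\zeta^{l+1})-G(\zeta)G(\zeta^l)=\Gamma^{-1}\iota\,\E[\eta_tU_{t-l}^T].
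\end{align*}
With $h=\Gamma^{-1}\iota\ne0$ and $q_j=\E[\eta_tu_{t-j}]$, equation (\ref{eq:tr}) becomes
\begin{align}
\sum\nolimits_{i=1}^mh_iq_{l+i}=0,\qquad l\ge1. \label{eq:rec}
\end{align}
By construction, $q_1=\ldots=q_m=0$. As $u$ is not AR($m$), there is a least $j>m$ with $q_j\ne0$. Let $i_0$ be the largest index with $h_{i_0}\ne0$. Taking $l=j-i_0$ in (\ref{eq:rec}) gives $h_{i_0}q_j=0$, a contradiction.
\end{IEEEproof}

\end{document}
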